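# How Network Uncertainty Limits Profit under Peer Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what share of the full-information profit an electricity supplier can secure when it is unsure how its customers influence each other. We use the game of Zhou, Roozbehani, Dahleh, and Tomlin, in which the supplier posts nonnegative unit prices and serves all demand at quadratic cost. Let $n$ users have arbitrary known valuations and a common utility curvature $b$, peer effect strength $0<\gamma<b$, and cost coefficient $c>0$. If the directed network is unknown, the best worst-case share is of order $n^{-c/(c+2b+\gamma)}$ for randomized prices and $1/n$ for deterministic prices. For symmetric networks with heterogeneous users, Zhou et al. state that pricing by an estimated network secures a share of order $1/\kappa$, where $\kappa$ is a condition number. We show that these prices can lose money. For fixed relative peer strength and fixed positive estimation error, the best worst-case share is of order $1/\kappa$ if prices may not exceed the users' valuations, and of order $1/\log\kappa$ if they may.

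## I. Introduction

Home energy reports make a household's demand depend on that of its peers. The supplier rarely knows whose consumption a household responds to, but it must cover whatever demand its prices induce. When costs are convex, a price intended for a small consumer becomes expensive if her peers turn her into a large one.

Zhou et al. [1] model this market as a two-stage game. Their Theorem 9 bounds from below the share of the optimal profit earned by a monopolist that treats an estimate of a symmetric network as exact. This leaves open how much a better pricing scheme could earn, and whether symmetry is needed.

Earlier work on the value of network information evaluates particular prices. For constant marginal costs, Candogan, Bimpikis, and Ozdaglar [2] bound the loss from ignoring externalities and show that it vanishes on symmetric networks. Cai, Zhang, and Wai [3] study this comparison under nonlinear interaction. Ferguson et al. [4] show that small disagreements among players about the network can produce large gaps between predicted and realized costs.

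Optimal robust prices have been studied without networks [5]–[8]. For a unit-demand buyer with value in $[1,h]$, an essentially log-uniform price secures the optimal share $1/(1+\ln h)$ [5], [6]. With quadratic costs, a nonlinear tariff secures a quarter of the social surplus [7]. We are not aware of matching bounds over all unit pricing schemes when the unknown quantity is the network.

In this paper, we prove such bounds. For unknown directed networks and common curvature and cost parameters, we find the exact exponent at which the best share decays. A polynomial loss remains when only one row of the network is slightly uncertain. For symmetric networks, we give a counterexample to [1, Theorem 9] and a corrected bound. We then show that its order is the best possible for prices below valuations, and can be improved exponentially by pricing users out.

Our random price generalizes that of [5], [6], and our scheme for symmetric networks uses the classify-and-select idea of [9]. The impossibility proofs average over random instances, as in [10], and one of them uses an envelope identity in the spirit of [7], [11].

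Section II describes the game, Section III states the results, and Section IV compares the pricing schemes. Section V concludes. The Appendix contains all proofs.

## II. Game-Theoretic Model

### A. Players

A *network* on $n$ users is a nonnegative matrix $W$ with zero diagonal and unit row sums. User $i$ *follows* $j$ if $w_{ij}=1$. As in [1], a user who consumes $x_i\ge0$ at unit price $p_i$ has utility

$$a_ix_i-b_ix_i^2-p_ix_i+\gamma x_i\big((Wx)_i-x_i\big).\tag{1}$$

We call $a_i$ her *valuation*. The monopolist earns $\sum_i(p_ix_i-c_ix_i^2)$.

**Assumption 1.** For all $i$, we have $a_i>0$, $c_i\ge0$, and $b_i>\gamma>0$.

Define

$$f_i=2(b_i+\gamma),\qquad d_i=f_i+c_i,\qquad \beta=\frac{\gamma}{f_{\min}}<\frac14,\qquad \kappa=\frac{d_{\max}}{d_{\min}}.$$

Let $C=\operatorname{diag}(c_i)$, $D=\operatorname{diag}(d_i)$, $H=D-\gamma W$, and $F=H-C$. Norms are Euclidean or spectral unless stated otherwise.

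### B. Two-Stage Game

The monopolist knows all user parameters and a set $\mathcal W$ containing the true network.

1. It draws a price vector $p\ge0$ from a distribution of its choice, called a *pricing scheme*, and announces it. The network does not depend on the draw.
2. The users play the Nash equilibrium on the true network $W$, which yields the profit $\Pi(p,W)$.

**Definition 1.** Let $\Pi^*(W)=\sup_{p\ge0}\Pi(p,W)$. The *guarantee* of a pricing scheme is

$$\inf_{W\in\mathcal W}\frac{\mathbb E\,\Pi(p,W)}{\Pi^*(W)}.\tag{2}$$

The *best guarantee* is the supremum of (2) over all schemes.

The constraint $p\ge0$ is that of the first-stage problem in [1]. To obtain interior equilibria, [1] also assumes $p_i<a_i$. We restrict prices from above only in Theorem 4. Elsewhere, both the scheme and the benchmark may use any nonnegative prices.

### C. Subgame-Perfect Equilibrium

We collect some standard facts, allowing for users who consume nothing.

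**Lemma 1.** *Let $W\ge0$ have zero diagonal and row sums at most one. The second stage has a unique equilibrium, given by*

$$f_ix_i=\big(a_i-p_i+\gamma(Wx)_i\big)_+.\tag{3}$$

*It is nondecreasing in $a-p$ and in $W$. A user charged $2a_{\max}$ consumes nothing, and*

$$\Pi(p,W)=a^\top x-x^\top Hx.\tag{4}$$

*If $W$ is symmetric, then $(1-\beta)D\preceq H\preceq(1+\beta)D$, and the optimum is*

$$x^*=\tfrac12H^{-1}a,\qquad p^*=\tfrac12a+Cx^*,\qquad \Pi^*(W)=\tfrac14a^\top H^{-1}a.\tag{5}$$

For symmetric networks, $\kappa$ is therefore within a factor $5/3$ of the condition number of $H$.

## III. Theoretical Statements

### A. Directed Networks

We first let users differ only in their valuations, so that $\kappa=1$.

**Theorem 1 (Unknown Network).** *Fix $b>\gamma>0$ and $c\ge0$. Let $b_i=b$ and $c_i=c$ for all $i$, and let $\mathcal W$ contain all networks on $n$ users. Let $R(n,h)$ be the infimum of the best guarantee over all valuations with $a_{\max}/a_{\min}\le h$. As $N=\min\{n,h^2\}\to\infty$:*

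1. *If $c>0$, then*
$$R(n,h)=\Theta\big(N^{-c/(c+2b+\gamma)}\big).$$
2. *If $c=0$, then*
$$R(n,h)=\Big(\frac{2(2b+\gamma)}{b+\gamma}+o(1)\Big)\frac1{\ln N}.$$
3. *If $c>0$ and only deterministic schemes are allowed, the corresponding value is $\Theta(1/N)$.*

A low price is needed to profit from weakly induced demand, but it causes a loss when the induced demand is strong. A single price $t$ for all users, drawn with density proportional to $t^{2c/(2b+\gamma)-1}$, balances these effects. Mixing it with one deterministic price vector attains the rates in parts 1 and 2.

In the hard networks, one large consumer reaches most other users through a hidden chain of intermediaries. An exchange argument shows that price discrimination cannot prevent the prices along this chain from accumulating. This is why the exponent contains $2b+\gamma$ rather than the individual demand parameter $2b+2\gamma$.

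An accurate estimate of the network does not remove the polynomial loss.

**Theorem 2 (One Uncertain Row).** *In the setting of Theorem 1, fix $c>0$ and $\varepsilon\in(0,1]$. For large $N$, there are valuations with $a_{\max}/a_{\min}\le h$ and a network $\tilde W$ with the following property. On the set of networks that differ from $\tilde W$ only in one known row and satisfy $\|W-\tilde W\|\le\varepsilon$, the best guarantee is*

$$O\big(N^{-c/(c+2b+2\gamma)}\big).$$

Here all eigenvalues of $H$ lie within $\gamma$ of $c+2b+2\gamma$. A guarantee based on their extreme moduli and on $\|W-\tilde W\|$, as in [1], therefore cannot extend to directed networks under any scheme.

### B. Symmetric Networks

We now allow all user parameters to differ. In a *symmetric instance*, $\mathcal W$ consists of the symmetric networks within distance $\varepsilon\in(0,1]$ of a known symmetric network $\tilde W$. Put $\delta=\beta\varepsilon$.

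The *plug-in price* $\tilde p$ is the price (5) computed from $\tilde W$. Theorem 9 of [1] states that

$$\frac{\Pi(\tilde p,W)}{\Pi^*(W)}\ge\frac{\lambda_{\min}(H)}{\lambda_{\max}(H)+\gamma\|W-\tilde W\|}.\tag{6}$$

For $\|W-\tilde W\|\le1$, the right-hand side lies between $1/(2\kappa)$ and $1/\kappa$. Its derivation discards a remainder that can be negative.

**Theorem 3 (Plug-In Price).**

1. *There are six users and symmetric networks $W,\tilde W$ with $\Pi(\tilde p,W)<0$, although $\tilde p_i<a_i$ and $p_i^*<a_i$ for all $i$. Hence (6) does not hold in general.*
2. *Let $W,\tilde W$ be symmetric matrices as in Lemma 1 with $\|W-\tilde W\|\le\varepsilon$. Then*
$$\Pi(\tilde p,W)\ge(1-6\kappa\delta^2)\,\Pi^*(W).$$

Taking $\tilde W=0$ and $\kappa=1$ shows that ignoring a symmetric network retains at least $1-6\beta^2>5/8$ of the profit. The loss in Theorem 1 is thus due to asymmetry.

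Other prices recover the order of (6), and under the price restriction of [1] this order cannot be improved.

**Theorem 4 (Prices below Valuations).** *The prices $p_i=a_i(1-f_i/(4d_{\max}))$ guarantee $1/(3\kappa)$ on the set of all symmetric networks. Conversely, for all $\kappa>1$, $\beta\in(0,1/4)$, and $\varepsilon\in(0,1]$, there is a symmetric instance on which every scheme with $p\le a$ has guarantee at most*

$$\frac{16}{(\kappa-1)\delta^2}.$$

*Both statements remain true if the benchmark is also restricted to $p\le a$.*

Without this restriction, the dependence on $\kappa$ becomes logarithmic.

**Theorem 5 (Unrestricted Prices).** *Let $R_{\rm sym}$ be the infimum of the best guarantee over symmetric instances of any size with given $\kappa$, $\beta$, and $\varepsilon$. Write $\kappa=\delta^{-2\tau}$. Then, with absolute constants,*

$$R_{\rm sym}=\Theta\Big(\frac1{1+\tau}\Big).$$

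*If $\tau>0$ is fixed and not an integer, then*

$$\lim_{\delta\to0}R_{\rm sym}=\frac1{\lceil\tau\rceil}.$$

*A deterministic scheme attains both the order and the limit.*

The limit is a staircase. For $\tau<1$, the plug-in price is asymptotically optimal. Beyond that point, the best guarantee drops to $1/2$, then to $1/3$, and so on.

## IV. Comparison of Pricing Schemes

The table lists the orders of the best worst-case guarantees. The first three rows fix common values of $b,c,\gamma$, and the last two fix $\beta$ and $\varepsilon$.

| Network | Prices | Best guarantee |
|---|---|---|
| Directed, unknown, $c=0$ | Randomized | $1/\log N$ |
| Directed, unknown, $c>0$ | Randomized | $N^{-c/(c+2b+\gamma)}$ |
| Directed, unknown, $c>0$ | Deterministic | $1/N$ |
| Symmetric, estimated | $p\le a$ | $1/\kappa$ |
| Symmetric, estimated | Unrestricted | $1/\log\kappa$ |

Randomization improves the order for directed networks with $c>0$. It does not improve the order in either symmetric case, where the gain comes instead from serving only users with similar $d_i$.

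For $b=1$, $c=2$, and $\gamma=0.05$, the exponents in Theorems 1 and 2 are about $0.494$ and $0.488$. Knowing all but one row of the network then barely changes the worst-case exponent. These losses require dispersed valuations. In the simulations of [1, Section IV], valuations lie in $[8,12]$, so $N$ stays bounded.

## V. Conclusion

We determined how far the network-uncertainty guarantee of [1] can be improved. On symmetric networks, its order $1/\kappa$ is optimal for prices below valuations, although the plug-in price does not attain it. Unrestricted prices improve it to $1/\log\kappa$ and no further. On unknown directed networks with common $b$, $\gamma$, and $c>0$, the best guarantee decays with exponent $c/(c+2b+\gamma)$.

For directed networks with a small estimation error, Theorems 1 and 2 only place the worst-case exponent between $c/(c+2b+2\gamma)$ and $c/(c+2b+\gamma)$. Its exact value remains open, as does the limit in Theorem 5 at positive integers $\tau$.

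## Appendix

### Proof of Lemma 1

Maximizing (1) over $x_i\ge0$ gives (3). The best-response map is monotone and is a $\beta$-contraction in the maximum norm. This yields existence, uniqueness, and monotonicity. It also gives $\gamma x_j\le\beta a_{\max}/(1-\beta)<a_{\max}$, so the price $2a_{\max}$ excludes a user. Multiplying (3) by $x_i$ and summing gives (4).

For symmetric $W$ we have $\|W\|\le1$ and $\gamma I\preceq\beta D$, which gives the bounds on $H$. The maximizer of (4) over $\mathbb R^n$ is $x^*$, which is positive by the Neumann series for $H^{-1}$. It solves (3) at the positive price $a-Fx^*=a/2+Cx^*$. ∎

### Proof of Theorem 1

Profit ratios do not change when $(a,p)$ or $(b,c,\gamma)$ is multiplied by a positive number. We may therefore take $a_{\max}=1$, $f_i=1$, and $\gamma=\beta$. Put

$$\mu=1-\beta,\qquad\theta=c/\mu.$$

The rates in parts 1 and 2 become $N^{-\theta/(1+\theta)}$ and $4\mu/\ln N$. Implied constants depend only on $\beta$ and $c$.

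Let $\bar x$ be the equilibrium at zero prices, so that $\bar x_i\le1/\mu$. At any $p\ge0$ we have $x\le\bar x$, and $p_i+x_i\le\bar x_i$ whenever $x_i>0$. Hence

$$-c\bar x_i^2\le p_ix_i-cx_i^2\le\frac{\bar x_i^2}{4(1+c)}.\tag{7}$$

**Step 1: A safe price.** Serving only a user with $a_i=1$ earns $1/(4(1+c))$ on every network. Alternatively, let $s=1/(2h(\mu+c))$. The price $a-\mu s\mathbf 1\ge0$ induces $x=s\mathbf 1$ on every network and earns at least $n/(4h^2(\mu+c))$.

Since $n/N=\max\{1,n/h^2\}$, one of these prices earns at least $n/(4(1+c)N)$ on every network. Call it the *safe price*. By (7), it guarantees $\mu^2/N$.

**Step 2: A random single price.** Let $x(t)$ be the equilibrium when every user pays $t$. Each $x_i(t)$ is nonincreasing and $1/\mu$-Lipschitz, with $x_i(1)=0$. Thus $x_i\ge-\frac\mu2(x_i^2)'$ almost everywhere. For $t_0\in(0,1)$, integration by parts and $\mu\theta=c$ give

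$$\int_{t_0}^1t^{2\theta}x_i\,dt\ge\frac\mu2t_0^{2\theta}x_i(t_0)^2+c\int_{t_0}^1t^{2\theta-1}x_i^2\,dt.$$

Let $J=\int_{t_0}^1t^{2\theta-1}dt$. A single price with density $t^{2\theta-1}/J$ on $[t_0,1]$ therefore earns at least $\mu t_0^{2\theta}\|x(t_0)\|^2/(2J)$ in expectation. On the other hand, (7) and the Lipschitz bound give

$$\Pi^*\le\frac{\big(\|x(t_0)\|+\sqrt n\,t_0/\mu\big)^2}{4(1+c)}.$$

Use the safe price with probability $q$ and the random single price otherwise. By the Cauchy–Schwarz inequality,

$$\frac{\Pi^*}{\mathbb E\Pi}\le\frac{J\,t_0^{-2\theta}}{2(1+c)(1-q)\mu}+\frac{Nt_0^2}{q\mu^2}.\tag{8}$$

Take $t_0=N^{-1/(2+2\theta)}$. If $c>0$, then $J\le1/(2\theta)$, and $q=1/2$ makes (8) $O(N^{\theta/(1+\theta)})$. If $c=0$, then $J=\frac12\ln N$, and $q=(\ln N)^{-1/2}$ makes it $(1+o(1))\ln N/(4\mu)$. This proves all three guarantees.

**Step 3: The hard networks.** Put $\eta=N^{-1/2}$ and $\bar\eta=\eta/\mu$, and note that $\eta\ge1/h$ and $\eta^2\ge1/n$. Let $a_1=1$ and $a_i=\eta$ for $i>1$. Users 2 and 3 follow each other, and user 1 follows user 2. Their consumptions do not depend on the rest of the network, and satisfy

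$$x_2,x_3\le\bar\eta,\qquad \xi:=x_1\le1+\bar\eta.$$

Let $j_0,j_1,\dots$ be a uniformly random ordering of users $4,\dots,n$, independent of the prices. For $u\in[\eta,\beta]$, write

$$u=\beta^{k+1}w,\qquad k\in\{0,1,\dots\},\quad w\in(\beta,1].$$

Here $k=O(\log N)$. Define the network $W_u$ as follows:

- For $0\le l<k$, user $j_l$ follows $j_{l+1}$.
- User $j_k$ puts weight $w$ on user 1 and weight $1-w$ on user 2.
- Every $j_l$ with $l>k$ has the same row as $j_0$.

Call $j_1,\dots,j_k$ the *relays* and all other $j_l$ the *listeners*. For large $N$, there are $n'=n-3-k\ge n/2$ listeners.

Induction along the chain gives $\bar x_{j_l}\le\beta^{k-l+1}+\bar\eta$ for $l\le k$. By (7), the relays and users $1,2,3$ contribute $O(1+k\eta^2)=O(1)$ to the profit in absolute value, at any prices. If they pay zero, every listener has $a_i+\beta(W_ux)_i\ge u$. Listeners influence nobody and can be priced separately, so

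$$\Pi^*(W_u)\ge\frac{n'u^2}{4(1+c)}-O(1).$$

Fix a scheme with guarantee $\rho\in(0,1]$, and put $\rho'=\rho/(4(1+c))$. Let $\pi(u)$ be the profit from $j_0$. Averaged over the prices and the ordering, all listeners yield the same profit. Therefore

$$\mathbb E\pi(u)\ge\rho'u^2-O(\eta^2).\tag{9}$$

**Step 4: The profit from one listener.** Let $P_l$ be the price of $j_l$, and define

$$S=\sum_{l=0}^k\beta^lP_l,\qquad\sigma=\sum_{l=0}^k\beta^l,\qquad Y=(\xi u+\bar\eta-S)_+.$$

Write $y=x_{j_0}$. Dropping the positive parts in (3) along the chain gives $y\ge\xi u-S$. Hence $y\ge(Y-\bar\eta)_+$ and $y^2\ge Y^2-2\bar\eta Y$.

If $j_0,\dots,j_k$ all consume positive amounts, then

$$y=\eta\sigma-S+\xi u+\beta^{k+1}(1-w)x_2\le Y,$$

because $\eta\sigma+\beta^{k+1}\bar\eta=\bar\eta$. If $y>0$ and some relay consumes nothing, then the relays between it and $j_0$ consume at most $\bar\eta$, so $P_0+y\le\bar\eta$. In every case $P_0y\le P_0Y+\bar\eta^2$, and thus

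$$\pi(u)\le P_0Y-cY^2+2c\bar\eta Y+\bar\eta^2.\tag{10}$$

Now exchange $j_0$ and $j_l$, where $1\le l\le k$. This preserves the distribution of the ordering and the value of $\xi$. It replaces $S$ by $S-(1-\beta^l)(P_0-P_l)$. If $\hat Y$ is the new value of $Y$, then $(P_0-P_l)(Y-\hat Y)\le0$. Taking expectations gives $\mathbb E[P_0Y]\le\mathbb E[P_lY]$. These expectations are finite because $P_lY$ is bounded. Summing with weights $\beta^l$ yields

$$\sigma\,\mathbb E[P_0Y]\le\mathbb E[SY]=\mathbb E[(\xi u+\bar\eta-Y)Y].\tag{11}$$

**Step 5: A differential inequality.** Use the same ordering for all $u$. Then $S$ is a nonincreasing step function of $u$ that can jump only at powers of $\beta$. Consequently, $Z(u)=\mathbb E[Y^2]$ jumps only upward, and $Z'=2\mathbb E[\xi Y]$ between jumps. Combining (9)–(11) with $\mathbb EY\le\sqrt Z$ gives

$$\frac u2Z'-Z\ge c\sigma Z+\sigma\rho'u^2-O\big(\eta\sqrt Z+\eta^2\big).\tag{12}$$

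Put $z=Z/u^2$, and note that $z(\beta)\le1+O(\eta)$. For $\alpha\in(0,1)$, let $u_0=\eta/\sqrt{\alpha\rho'}\ge\eta$. For $u\ge u_0$,

$$\frac{\eta^2}{u^2}\le\alpha\rho',\qquad\frac\eta u\sqrt z\le\frac{u_0}uz+\frac{\eta^2}{u_0u}\le\frac{u_0}uz+\alpha\rho'.$$

Moreover, $\sigma\ge\max\{1,(1-u/\beta)/\mu\}$. Dividing (12) by $u^2$, we obtain a constant $K\ge1$, independent of $\alpha$, such that on $[u_0,\beta]$

$$\frac u2z'\ge\Big(\theta-\frac{\theta u}\beta-\frac{Ku_0}u\Big)z+(\sigma-K\alpha)\rho'.$$

The integrating factor satisfies

$$\exp\Big(2\int_u^\beta\Big(\theta-\frac{\theta s}\beta-\frac{Ku_0}s\Big)\frac{ds}s\Big)\ge\Big(\frac\beta u\Big)^{2\theta}e^{-2\theta-2Ku_0/u}.$$

Suppose $u_0<\beta$ and $\alpha\le1/(2K)$. Since $z(u_0)\ge0$ and all jumps are upward, integration gives

$$1+O(\eta)\ge2\rho'\int_{u_0}^\beta(\sigma-K\alpha)\Big(\frac\beta u\Big)^{2\theta}e^{-2\theta-2Ku_0/u}\,\frac{du}u.\tag{13}$$

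For $c>0$, take $\alpha=1/(2K)$. If $u_0\ge\beta/2$, then $\rho'=O(\eta^2)=O(1/N)$, which suffices. Otherwise, restricting (13) to $[u_0,2u_0]$ gives $\rho'u_0^{-2\theta}=O(1)$. This means $(\rho')^{1+\theta}=O(N^{-\theta})$, proving part 1.

For $c=0$, we may assume $\rho\ge1/\ln N$, since $4\mu>1$. Take $\alpha=1/\ln N$, so that $u_0\le2\eta\ln N$. The factor multiplying $du/u$ in (13) is at least $1/\mu-O(u+\alpha+u_0/u)$. The integral is therefore at least $(1-o(1))\ln N/(2\mu)$. As $\rho'=\rho/4$, we obtain $\rho\le(4\mu+o(1))/\ln N$, proving part 2.

**Step 6: Deterministic prices.** Let $c>0$, and keep the valuations and users $1,2,3$ of Step 3. A fixed $p$ determines $\xi$. Put $w_0=c/(1+c)$, and choose the row of each user $i\ge4$ as follows:

- If $p_i\le w_0\beta\xi$, she follows user 1. Then $cx_i\ge c(\beta\xi-p_i)\ge p_i$, so the profit from her is nonpositive.
- Otherwise, she puts weight $w_0/2$ on user 1 and the rest on user 2. Then $x_i\le(\bar\eta-p_i/2)_+$, so the profit from her is at most $\bar\eta^2/2$.

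The total profit is $O(1+n\eta^2)=O(n/N)$. Charging users $1,2,3$ zero and pricing the others separately earns $\Omega(n)$ on the same network. This proves part 3. ∎

### Proof of Theorem 2

Use the normalization and the valuations of the preceding proof. In Step 3, fix $k=1$, let user 4 be the relay, and let $j_0$ be uniform on $\{5,\dots,n\}$. Let $w$ range over $[0,\varepsilon/2]$, and let $\tilde W$ be the network with $w=0$. Only row 4 varies, and $\|W-\tilde W\|=\sqrt2\,w\le\varepsilon$.

Put $u=\beta^2w$ and $u_1=\beta^2\varepsilon/2$. Inequalities (9) and (10) hold as before for $u\in[\eta,u_1]$. Since $P_0\le S$, inequalities (11) and (12) hold with $\sigma$ replaced by 1. With $\alpha=1/(2K)$, this gives

$$\frac u2z'\ge\Big(c-\frac{Ku_0}u\Big)z+\frac{\rho'}2\quad\text{on }[u_0,u_1],\qquad z(u_1)\le1+o(1).$$

Constants may now depend on $\varepsilon$. If $u_0\ge u_1/2$, then $\rho'=O(1/N)$. Otherwise, integration as in Step 5 gives $\rho'u_0^{-2c}=O(1)$. In both cases $\rho=O(N^{-c/(1+c)})$. Undoing the normalization proves the claim. ∎

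### Proof of Theorem 3

*Part 1.* Let $\gamma=1$ and $b_i=2$, so that $f_i=6$. Let $W$ be the ring $1,2,3,3',2',1'$ with weights $1/2$, and let $\tilde W$ pair $i$ with $i'$. Users $i$ and $i'$ share their parameters, so we list three coordinates. Put

$$z=(100,10,1),\qquad(c_1,c_2,c_3)=(T,T,T^2),\qquad a_i=2(c_i+5)z_i.$$

By (5), the optimal consumption under $\tilde W$ is $z$, and $\tilde p_i=(2c_i+5)z_i<a_i$. The actual consumption solves $(6I-W)x=5z$, which gives

$$x=\tfrac1{13}(1201,\,211,\,31).$$

Hence

$$\Pi(\tilde p,W)=2T^2(2x_3-x_3^2)+O(T)=-\tfrac{310}{169}T^2+O(T).$$

As $T\to\infty$, we have $x^*=z+H^{-1}(W-\tilde W)z\to z$. Thus $a-p^*=Fx^*\to(545,\,9.5,\,0.5)$, which is positive. Any sufficiently large $T$ gives the example.

*Part 2.* Let $\tilde H=D-\gamma\tilde W$. By (5),

$$\tilde p-p^*=C\tilde H^{-1}(H-\tilde H)x^*,\qquad C\tilde H^{-1}=CD^{-1}(I-\gamma\tilde WD^{-1})^{-1}.$$

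The last matrix has norm at most $1/(1-\beta)$, so $\|\tilde p-p^*\|\le\gamma\varepsilon\|x^*\|/(1-\beta)$.

The equilibrium at price $p$ minimizes $\frac12x^\top Fx-(a-p)^\top x$ over $x\ge0$. Let $x$ be the equilibrium at $\tilde p$. Adding the two optimality conditions gives

$$(x-x^*)^\top F(x-x^*)\le(p^*-\tilde p)^\top(x-x^*).$$

Since $F\succeq(1-\beta)f_{\min}I$, it follows that $\|x-x^*\|\le\delta(1-\beta)^{-2}\|x^*\|$. By (4) and $\beta<1/4$,

$$1-\frac{\Pi(\tilde p,W)}{\Pi^*(W)}=\frac{(x-x^*)^\top H(x-x^*)}{x^{*\top}Hx^*}\le\frac{1+\beta}{(1-\beta)^5}\kappa\delta^2\le6\kappa\delta^2.\qquad∎$$

### Proof of Theorem 4

At the stated prices,

$$x=\big(I-\gamma\operatorname{diag}(f_i)^{-1}W\big)^{-1}\frac a{4d_{\max}}.$$

Thus $x\ge a/(4d_{\max})$ and $\|x\|\le\|a\|/(3d_{\max})$. By (4), the profit is at least

$$\Big(\frac14-\frac5{36}\Big)\frac{\|a\|^2}{d_{\max}}=\frac{\|a\|^2}{9d_{\max}}.$$

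By (5), $\Pi^*\le\|a\|^2/(3d_{\min})$, which proves the guarantee.

For the converse, take four users with $a_i=f_i=1$, $\gamma=\beta$, $c_1=c_2=0$, and $c_3=c_4=\kappa-1$. Let $\tilde W$ consist of the pairs $\{1,2\}$ and $\{3,4\}$. Let $W$ give these pairs weight $1-\varepsilon/2$ and give the pairs $\{1,3\}$ and $\{2,4\}$ weight $\varepsilon/2$. Then $\|W-\tilde W\|\le\varepsilon$.

If $p\le a$, total consumption equals $X=\sum_i(1-p_i)/(1-\beta)$ on both networks. On $W$, (3) gives $x_3+x_4\ge\delta X/2$. Hence

$$\Pi(p,W)\le X-\tfrac18(\kappa-1)\delta^2X^2,\qquad\Pi(p,\tilde W)\le X.$$

By Jensen's inequality, a positive guarantee requires $\mathbb EX\le8/((\kappa-1)\delta^2)$. On $\tilde W$, the price $(\frac12,\frac12,1,1)\le a$ earns at least $1/2$. The bound follows for either benchmark. ∎

### Proof of Theorem 5

We prove two estimates. For every integer $k\ge1$, with $r=\kappa^{1/k}$,

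$$R_{\rm sym}\ge\frac{1-6r\delta^2}{k(1+2\delta)^2(1+r^{-1/2})}.\tag{14}$$

For every integer $k\ge2$ such that $r=\kappa^{1/(k-1)}$ satisfies $r\delta^2\ge16$,

$$R_{\rm sym}\le\frac1k\Big(\frac1{1-\delta}+120(r\delta^2)^{-1/4}\Big).\tag{15}$$

**Step 1: Serving one class.** We may assume $6r\delta^2<1$, since excluding everyone earns zero. Partition the users into $k$ classes according to $d_i/d_{\min}\in[r^{l-1},r^l)$, with the last interval closed. Let $\Pi_l^*$ be the optimal profit on $W$ when all users outside class $l$ are excluded. Let $W_\times$ retain the entries of $W$ between different classes. By (5),

$$\sum_l\Pi_l^*=\tfrac14a^\top(H+\gamma W_\times)^{-1}a.$$

If $i$ and $j$ lie in different classes, then $d_id_j\ge rd_{\min}^2$, so $\gamma\le\beta\sqrt{d_id_j/r}$. For every vector $v$, it follows that

$$\gamma v^\top W_\times v\le\beta r^{-1/2}v^\top Dv\le r^{-1/2}v^\top Hv.$$

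Therefore $\sum_l\Pi_l^*\ge\Pi^*(W)/(1+r^{-1/2})$.

The scheme selects the class with the largest optimal profit under $\tilde W$. It excludes all other users and posts the plug-in price of the corresponding principal submatrix. Since $\tilde H\preceq(1+2\delta)H$ and $H\preceq(1+2\delta)\tilde H$, the selected class has optimal profit at least $(1+2\delta)^{-2}\max_l\Pi_l^*$. By Theorem 3, the scheme earns at least a fraction $1-6r\delta^2$ of it. This proves (14).

**Step 2: A hard instance with deficient row sums.** Take users $j=1,\dots,k$ with

$$f_j=1,\qquad\gamma=\beta,\qquad d_j=r^{j-1},\qquad a_j=2\sqrt{d_j}.$$

Let $\phi(l)=(1+|l|)^{-2}$ for $l\in\mathbb Z$. We have $\sum_l\phi(l)<5/2$ and

$$\phi(l)\phi(m-l)\le2\phi(m)\big(\phi(l)+\phi(m-l)\big).$$

Summing over $l$ gives the convolution bound $\phi*\phi\le10\phi$.

Put $\Omega_{ij}=\varepsilon\phi(i-j)/5$ for $i\ne j$ and $\Omega_{ii}=0$. The row sums of $\Omega$ are below $\varepsilon/2$. Use the interaction matrix $U\Omega$, with $U$ uniform on $[0,1]$. Evaluating the quadratic (4) at $x_j=d_j^{-1/2}$ shows that $\Pi^*\ge k$ for every $U$.

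Fix $p\ge0$, and define

$$s_j=(a_j-p_j)_+,\qquad v_j=\sum_i\phi(i-j)s_i.$$

If $s=0$, the profit is zero, so assume $s\ne0$. The convolution bound gives $\beta\Omega v\le v/2$. The best response to $2v$ is thus at most $s+v\le2v$. By monotonicity, $s\le x\le2v$ for every $U$.

Put $t_j=\sqrt{d_j}\,x_j$ and $V_j=\sqrt{d_j}\,v_j$. By (4), the profit is at most $\sum_jg(t_j)$, where $g(t)=2t-(1-\delta)t^2$. Note that $g\le1/(1-\delta)$, that $g(t_j)\le4V_j$, and that $g(t)>0$ requires $0<t<3$.

We claim that

$$\Pr(0<t_j<3)\le\frac{30}{\delta V_j}.$$

Suppose first that $s_j\le v_j/2$. If $U<U'$ and $x_j(U)>0$, then (3) and monotonicity give

$$x_j(U')-x_j(U)\ge\beta(U'-U)(\Omega s)_j\ge(U'-U)\,\delta v_j/10,$$

which proves the claim. If instead $s_j>v_j/2$, then $t_j>V_j/2$. The event is empty unless $V_j<6$, in which case the claimed bound exceeds one. Consequently,

$$\mathbb E\,g(t_j)\le\min\Big\{\frac1{1-\delta},\ 4V_j,\ \frac{40}{\delta V_j}\Big\}.\tag{16}$$

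Let $Q=\delta\sqrt r/4\ge1$. Since $\phi(l\pm1)\ge\phi(l)/4$, we have $V_{j+1}\ge(Q/\delta)V_j\ge4V_j$. At most one $V_j$ therefore lies in $[Q^{-1/2},Q^{1/2}/\delta)$. Apply the first bound in (16) to it, the second to all values below this interval, and the third to all values above it. The two geometric series total at most $\frac43(4+40)Q^{-1/2}$. For every $p$, the expected profit is thus at most

$$\frac1{1-\delta}+120(r\delta^2)^{-1/4}.\tag{17}$$

**Step 3: Restoring unit row sums.** Add $m\ge k$ users with $f_i=1$, $c_i=0$, and $a_i=1/m$. This changes neither $\kappa$ nor $\beta$. Put $\omega_j=1-U(\Omega\mathbf 1)_j$. Join original user $j$ to each new user with weight $\omega_j/m$. Join any two new users with weight $(1-\sum_j\omega_j/m)/(m-1)$.

The result is a symmetric network $W(U)$. For large $m$,

$$\|W(U)-W(0)\|\le\varepsilon/2+\sqrt{k/m}+k/m\le\varepsilon,$$

so we may take $\tilde W=W(0)$.

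The following estimates are uniform in $p\ge0$ and $U$ as $m\to\infty$. All consumptions are bounded. By (3), the largest consumption $X$ of a new user satisfies $X\le O(1/m)+\beta X$, so $X=O(1/m)$. By contraction, the original users' consumptions differ from those in Step 2 by $O(1/m)$. By (4), so does the profit, and hence so does $\Pi^*$.

Averaging (17) over any pricing scheme and letting $m\to\infty$ proves (15).

**Step 4: Choosing $k$.** In (14), take $k=\lfloor4\tau\rfloor+1$. Then $r\le\delta^{-1/2}$, and $\delta<1/4$ gives $R_{\rm sym}\ge1/(18k)$.

For $\tau\ge2$, take $k=\lfloor\tau/2\rfloor+1$ in (15). Then $r\ge\delta^{-4}\ge16/\delta^2$, so $R_{\rm sym}\le62/k$. For $\tau<2$, use $R_{\rm sym}\le1$. This proves the order.

Finally, fix a noninteger $\tau>0$, take $k=\lceil\tau\rceil$, and let $\delta\to0$. In (14), $r\to\infty$ and $r\delta^2\to0$. In (15), if $k\ge2$, then $r\delta^2\to\infty$. Both bounds tend to $1/k$. For $k=1$, the upper bound $R_{\rm sym}\le1$ suffices. ∎
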